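# Adaptive Compressed Image Sensing with Two Random Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive compressed sampling reads the wavelet coefficients of an image from coarse to fine, and so can overlook large coefficients that lie below small ones. Averbuch, Dekel, and Deutsch countered this by adding local cosines to the sampling dictionary. These are restrictions of a few fixed patterns to dyadic squares. We ask how many patterns are needed to compete, on every $N$-pixel image, with its best $k$-node Haar tree. Samples are exact, masks are real-valued, and success is required with probability $3/4$ for each image. We prove that two Gaussian patterns give squared error within a factor $1+\varepsilon$ of the best from $O(k/\varepsilon)$ samples, independently of $N$. With three patterns, prepared in advance, the number of operations is also $O(k/\varepsilon)$. Two is the minimum. With one pattern of any distribution, a constant factor requires $\Omega(k^2/\log^2k)$ samples when $N\ge4k^2$, and $O(k^2)$ samples suffice. With $m$ deterministic patterns it requires $\Omega(N/(m+1))$ samples once $k\ge\log_4N+2m+2$. The main tool is a maximal inequality for planar random walks.

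**Key words.** compressed sensing, adaptive sampling, wavelet trees, instance optimality, random walks

**AMS subject classifications.** 65T60, 68U10, 41A46, 60G50

## 1. Introduction.

A camera built on a digital micromirror device (DMD) measures one inner product of the scene at a time, and each mask may depend on the earlier readings. Averbuch, Dekel, and Deutsch [2] used this feedback to read wavelet coefficients directly, descending the wavelet tree where significant coefficients are predicted. They called the method *adaptive compressed sampling* (ACS). Its aim is to acquire an image with $k$ significant coefficients using $O(k)$ samples and $O(k)$ operations, with no optimization stage.

They proved exact reconstruction, beyond an initial scale, for two-valued images with a smooth edge. For general images there is no guarantee, since small coefficients may have large descendants. Their Tex-ACS algorithm therefore also tests image blocks against a few cosines. If each cosine is repeated periodically, these masks become *windows* $g_i\mathbf 1_Q$ of a few fixed patterns $g_i$. This suggests the question studied here.

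*How many fixed patterns must be added to the wavelet dictionary so that ACS, with $O(k)$ samples, competes with the best $k$-node wavelet tree of every image?*

For Haar wavelets and exact samples the answer is two. Table 1 summarizes the results.

**Table 1.** *Samples needed to come within a fixed factor $A>1$ of the best $k$-node Haar tree, with probability $3/4$ on each $N$-pixel image.*

| Patterns | Order of the number of samples | Conditions for the lower bound |
|---|---|---|
| $m\ge0$ deterministic, $m$ fixed | $N$ | $k\ge\log_4N+2m+2$, $N\ge m+2$ |
| one random | between $k^2/\log^2k$ and $k^2$ | $k\ge64$, $N\ge4k^2$ |
| two or more random | $k$ | $k\le(N-1)/3$ |

Earlier approaches to the aim of [2] fall into three groups.

1. *Nonadaptive tree models.* Model-based compressed sensing [3] uses $O(k)$ measurements, but its decoder iterates on vectors of length $N$. The decoder of [9] takes time nearly linear in $N$. Indyk and Price [10] decode from the root downward in time linear in the number of measurements. Their model consists of nonnegative vectors in which each entry dominates its children.
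2. *Adaptive tree search.* Soni and Haupt [17] use $O(k)$ noisy direct samples for exactly tree-sparse signals whose nonzero entries are all large. Schütze, Barth, and Martinetz [16] take $O(k\log(N/k))$ sums of coefficients over subtrees, with a guarantee under a condition that excludes cancellation.
3. *General adaptive recovery.* Indyk, Price, and Woodruff [11] treat every signal and compete with the best $k$ unrestricted terms, which is a stronger benchmark. They use $O(k\log\log(N/k))$ measurements, not confined to a small dictionary.

As far as we know, our three-pattern algorithm is the first to give a near-best tree approximation of an arbitrary image with both samples and operations of order $k$. As in [2], a sample counts as one operation. We also know of no earlier lower bound on the number of patterns.

We build on the tree algorithm of Binev and DeVore [6], in the form given by Binev [5] (see also [7, (12)]). That algorithm needs the exact energy of each subtree, which is not a linear measurement. Estimating norms by a few random tests is classical [13], as is using estimated energies to guide a tree search [14]. Making all the estimates reliable at once, however, costs a logarithmic number of tests per node. We show that they need not be reliable.

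Section 2 defines the sampling model. Section 3 presents the algorithm and its guarantees. The main estimate for two patterns is proved in section 4, and the lower bounds in section 5. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2. Direct sampling from windowed patterns.

**2.1. Haar trees.** An image is a vector $f\in\mathbb R^N$ on a square grid with $N=4^J$ pixels, $J\ge1$. A dyadic square of level $j$ has $4^{J-j}$ pixels. Let $\mathcal Q$ be the quadtree of squares of levels $0,\dots,J-1$, and let $Q'$ denote the parent of $Q$.

Each $Q\in\mathcal Q$ carries three orthonormal Haar wavelets. We collect the corresponding coefficients of $f$ in $w_Q\in\mathbb R^3$. With $\bar f_Q$ the mean of $f$ on $Q$, the *energy* of $Q$ is

$$
e(Q)=\sum_{P\subseteq Q}|w_P|^2=\sum_{x\in Q}\big(f(x)-\bar f_Q\big)^2 .
$$

A *tree* is a set $T\subseteq\mathcal Q$ that contains all ancestors of its elements. Let $f_T$ be the image that retains the mean of $f$ and the coefficients $w_Q$, $Q\in T$. Put

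$$
\operatorname{err}(T)=\|f-f_T\|_2^2=\sum_{Q\notin T}|w_Q|^2,\qquad \sigma_k(f)=\min_{\#T\le k}\operatorname{err}(T).
$$

**2.2. Pattern dictionaries.** The dictionary generated by patterns $g_1,\dots,g_m\in\mathbb R^N$ consists of the Haar wavelets and the masks $\mathbf 1_Q$ and $g_i\mathbf 1_Q$, for all dyadic squares $Q$. A *sample* is the exact inner product of $f$ with one element of the dictionary. In the idealized gray-level DMD of [2] it costs two readings.

**Definition 2.1.** *An $m$-pattern scheme with budget $n$ draws $g_1,\dots,g_m$ from a distribution independent of $f$. It then takes at most $n$ samples, chosen adaptively and possibly at random, and outputs an image $\hat f$. It is $(k,A)$-accurate if, for every $f\in\mathbb R^N$,*

$$
\mathbb P\big(\|f-\hat f\|_2^2\le A\,\sigma_k(f)\big)\ge 3/4 .
$$

The output may have more than $k$ nodes.

**2.3. Probes.** In sections 3 and 4, all pixel values of all patterns are independent standard Gaussian variables. The *probe* of $Q$ is the vector $Y(Q)\in\mathbb R^m$ with entries

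$$
Y_i(Q)=\langle f,g_i\mathbf 1_Q\rangle-\bar f_Q\sum_{x\in Q}g_i(x)=\sum_{P\subseteq Q}w_P\cdot\gamma_{i,P}. \tag{2.1}
$$

Here $\gamma_{i,P}\in\mathbb R^3$ are the Haar coefficients of $g_i$, which are again independent standard Gaussians. Hence

$$
Y(Q)\sim\mathcal N\big(0,e(Q)I_m\big),\qquad Y(R')-Y(R)\sim\mathcal N\big(0,(e(R')-e(R))I_m\big). \tag{2.2}
$$

For fixed $Q$, the vector $Y(Q)$ and the increments with $R\supseteq Q$ are independent.

The sums $\sum_{x\in Q}g_i(x)$ are tabulated with the patterns, before the image is seen. This preparation is excluded from our operation counts. The mean $\bar f_Q$ follows from $\bar f_{Q'}$ and $w_{Q'}$. Thus, once its parent has been read, a square is probed with $m$ samples and $O(m)$ real arithmetic operations.

## 3. Probe-ACS: An ACS algorithm for arbitrary images.

**3.1. The algorithm.** Let $m\in\{1,2,3\}$. For $Q\subseteq P$, we estimate $m\,e(P)$ by

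$$
\hat e(P,Q)=
\begin{cases}
|Y(P)|^2, & m=1,3,\\[2pt]
|Y(Q)|^2+\displaystyle\sum_{Q\subseteq R\subsetneq P}|Y(R')-Y(R)|^2, & m=2.
\end{cases}
\tag{3.1}
$$

With two patterns, the estimate for $P$ is therefore revised at each step of the descent. The *cost* of $Q$ is

$$
\kappa(Q)=\sum_{P\supseteq Q}\frac1{\hat e(P,Q)},\qquad \text{where } 1/0=\infty. \tag{3.2}
$$

With $e(P)$ in place of $\hat e(P,Q)$, this is the reciprocal of Binev's indicator [5].

**Probe-ACS algorithm with threshold $t>0$.**

1. Sample the mean of $f$ and put the root in a queue.
2. While the queue is nonempty, remove a square $Q$ and do the following.
   - (a) Probe $Q$ and compute $\kappa(Q)$.
   - (b) If $\kappa(Q)\le1/t$, *accept* $Q$: sample $w_Q$ and add the children of $Q$ in $\mathcal Q$ to the queue.
3. Output the mean and the sampled coefficients.

The accepted squares form the tree $T_t=\{Q:\kappa(P)\le1/t\text{ for all }P\supseteq Q\}$. The algorithm takes at most $1+m+(3+4m)\#T_t$ samples.

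**3.2. Near-best acquisition.**

**Theorem 3.1.** *Let $f\in\mathbb R^N$ and $t>0$, and let $T$ be a fixed tree with at most $k$ nodes. Put $L=\sum_{Q\in T\setminus T_t}|w_Q|^2$, so that $\operatorname{err}(T_t)\le\operatorname{err}(T)+L$.*

- (a) *For $m=1,2,3$, we have $\mathbb E\,\#(T_t\setminus T)\le12\operatorname{err}(T)/t$.*
- (b) *For $m=3$, we have $\mathbb EL\le tk$.*
- (c) *For $m=2$, we have $\mathbb EL\le Ctk$.*
- (d) *For $m=1$, we have $\mathbb P(L>256\,tk^2)\le1/8$.*

The threshold need not be tuned to the image.

**Theorem 3.2.** *For all $N=4^J$, $k\ge1$, and $0<\varepsilon\le1$, there are $(k,1+\varepsilon)$-accurate schemes with*

- (a) *two patterns, budget $Ck/\varepsilon$, and $O((k/\varepsilon)\log N)$ operations;*
- (b) *three patterns, budget $Ck/\varepsilon$, and $O(k/\varepsilon)$ operations;*
- (c) *one pattern and budget $Ck^2/\varepsilon$.*

*Each outputs the mean and the list of Haar coefficients of $f$ on a tree.*

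*Remark.* The order $k$ is optimal for $k\le\#\mathcal Q=(N-1)/3$, whatever masks are allowed. An accurate scheme must recover exactly, with probability at least $3/4$, a Gaussian image supported on a given $k$-node tree. Fewer than $3k$ linear samples leave such an image with a nonatomic conditional distribution.

We first record a form of the counting argument of [5].

**Lemma 3.3.** *For $Q\subseteq R$ let $H_R(Q)=\sum_{Q\subseteq P\subseteq R}1/e(P)$. For every $x>0$, the set $S=\{Q\subseteq R:H_R(Q)\le x\}$ has at most $x\,e(R)$ elements.*

*Proof.* All squares in $S$ have positive energy, so

$$
\#S=\sum_{P\in S}\sum_{Q\subseteq P}\frac{|w_Q|^2}{e(P)}=\sum_{Q\subseteq R}|w_Q|^2\sum_{P\in S,\ P\supseteq Q}\frac1{e(P)}.
$$

A nonempty inner sum on the right is at most $H_R(P_0)\le x$, where $P_0$ is its smallest square. ∎

*Proof of Theorem 3.1(a), (b), (d).* Squares of zero energy are never accepted. Let $R$ be a maximal square of $\mathcal Q\setminus T$, let $Q\subseteq R$ have positive energy, and write $H=H_R(Q)$. Put

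$$
Z=\frac1H\sum_{Q\subseteq P\subseteq R}\frac{\hat e(P,Q)}{e(P)^2}.
$$

The Cauchy–Schwarz inequality gives $\kappa(Q)\ge H/Z$. By (2.2), $Z$ is a convex combination of $\chi^2_m$ variables. Whatever their dependence, convexity gives $\mathbb E\exp(Z/4)\le2^{m/2}<3$. Therefore

$$
\mathbb P(Q\in T_t)\le\mathbb P(Z\ge tH)\le3\exp(-tH/4).
$$

By Lemma 3.3,

$$
\sum_{Q\subseteq R}\exp\big(-tH_R(Q)/4\big)\le\int_0^\infty x\,e(R)\,\frac t4\exp(-tx/4)\,dx=\frac{4e(R)}t .
$$

The energies of the maximal squares $R$ add up to $\operatorname{err}(T)$. This proves (a).

For $m=1,3$, the cost is nondecreasing along each descending path. Thus $Q\notin T_t$ implies $t\kappa(Q)>1$, and

$$
L\le t\sum_{Q\in T,\ w_Q\ne0}|w_Q|^2\kappa(Q)\le t\sum_{P\in T,\ e(P)>0}\zeta_P,\qquad \zeta_P=\frac{e(P)}{|Y(P)|^2}. \tag{3.3}
$$

Each $\zeta_P$ has the law of $1/\chi^2_m$. For $m=3$ its mean is $1$, which proves (b).

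For $m=1$ we have $\mathbb P(\zeta_P>y)\le y^{-1/2}$. Hence

$$
\mathbb P\Big(\sum_P\zeta_P>x\Big)\le\sum_P\mathbb E\min(1,\zeta_P/x)\le\frac{2k}{\sqrt x}.
$$

Taking $x=256k^2$ proves (d). ∎

Part (c) is proved in section 4.

*Proof of Theorem 3.2.* Replace the threshold test by the following rule. Probe each square when it enters the queue, always accept a square of least cost, and stop after $n$ acceptances or when the queue is empty. Call the resulting tree $T^{(n)}$. For any $t$, this rule accepts all of $T_t$ before any other square. Thus $T_t\subseteq T^{(n)}$ whenever $\#T_t\le n$.

Let $T$ attain $\sigma=\sigma_k(f)$. If $\sigma=0$, all squares of positive energy lie in $T$. Almost surely they are exactly the squares of finite cost, so $n\ge k$ gives exact recovery.

Suppose $\sigma>0$. By Theorem 3.1 and Markov's inequality, $\mathbb P(L>tB)\le1/8$, where $B=Ck$ for $m=2,3$ and $B=256k^2$ for $m=1$. For the analysis only, take $t=\varepsilon\sigma/B$. Theorem 3.1(a) gives

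$$
\mathbb P\big(\#T_t>k+96B/\varepsilon\big)\le1/8.
$$

With $n=k+\lceil96B/\varepsilon\rceil$, we obtain $\operatorname{err}(T^{(n)})\le(1+\varepsilon)\sigma$ with probability at least $3/4$. The number of samples is $O(n)$.

For $m=2$, a cost is computed in one pass through the ancestors. This and each priority queue update take $O(\log N)$ operations.

For $m=3$, we have $\kappa(Q)=\kappa(Q')+|Y(Q)|^{-2}$. Break ties by level and then by position. The costs make $\mathcal Q$ a heap-ordered tree, and $T^{(n)}$ consists of its $n$ smallest elements. In a heap-ordered tree of bounded degree, these can be selected in $O(n)$ operations, inspecting only the root and children of nodes already inspected [8], [12]. Each inspection takes $O(1)$ samples and operations, which proves (b). ∎

## 4. Two patterns: A maximal inequality for planar walks.

Since $\mathbb E(1/\chi_2^2)=\infty$, the argument (3.3) fails for two patterns. Along a branch of the tree the probes form a planar random walk, and the descent may stop when this walk passes close to the origin. The following inequality controls all such passages at once.

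**4.1. The maximal inequality.** Fix step lengths $\rho_1,\dots,\rho_d\ge0$. Let $X_0\in\mathbb R^2$ have a density bounded by $h$. Let $\theta_1,\dots,\theta_d$ be uniform on the unit circle, independent of each other and of $X_0$. Put

$$
X_u=X_0+\sum_{p\le u}\rho_p\theta_p,\qquad \tau_u=\sum_{p\le u}\rho_p^2 .
$$

**Theorem 4.1.** *For every $\lambda>0$,*

$$
\mathbb P\Big(\max_{0\le u\le d}\ \sum_{v=u}^d\frac1{|X_u|^2+\tau_v-\tau_u}>\lambda\Big)\le\frac{Ch(d+1)}\lambda .
$$

Stretches made of many small steps will be handled by a potential argument of the kind used for hitting probabilities (see, e.g., [4]). Stretches containing a large step will be handled on the $\tau$-axis. We need three lemmas.

**Lemma 4.2.** *If $a\le b$ and $\tau_b-\tau_a\le x$, then $\mathbb P(\min_{a\le u\le b}|X_u|^2\le x)\le9\pi hx$.*

*Proof.* The variable $B=\max_{a\le u\le b}|X_u-X_a|$ is independent of $X_a$, and Doob's inequality gives $\mathbb EB^2\le4x$. The event implies $|X_a|\le\sqrt x+B$. Since the density of $X_a$ is at most $h$, its probability is at most $\pi h\,\mathbb E(\sqrt x+B)^2\le9\pi hx$. ∎

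**Lemma 4.3.** *There is an absolute $\delta\in(0,1/8]$ with the following property. If $V=\sum_p\rho_p^2>0$ and $\max_p\rho_p^2\le\delta V$, then $\sum_p\rho_p\theta_p$ has a bounded continuous density that is at least $1/(10V)$ on $\{|x|^2\le V\}$.*

*Proof.* By scaling, let $V=1$. The characteristic function is $\prod_pJ_0(\rho_p|\omega|)$, where $J_0$ is the Bessel function. We have $J_0(r)=1-r^2/4+O(r^4)$ at zero, $|J_0(r)|<1$ for $r>0$, and $J_0(r)=O(r^{-1/2})$ at infinity. Hence $|J_0(r)|\le(1+ar^2)^{-1/4}$ for some $a>0$.

For $\rho^2\le1/8$, concavity gives $\log(1+a\rho^2|\omega|^2)\ge8\rho^2\log(1+a|\omega|^2/8)$. The characteristic function is therefore dominated by the integrable function $(1+a|\omega|^2/8)^{-2}$.

Along any sequence of walks with $\max_p\rho_p\to0$, the characteristic functions tend pointwise to $\exp(-|\omega|^2/4)$. By dominated convergence, the densities tend uniformly to $\pi^{-1}\exp(-|x|^2)$. This limit exceeds $0.11$ on the unit disk, so a sufficiently small $\delta$ works. ∎

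Let $\mu$ be the measure with a unit mass at each $\tau_v$, $0\le v\le d$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $\mathbb R$. It is bounded on $L_2$, and $|\{\mathcal M\mu>\lambda\}|\le2(d+1)/\lambda$.

For $\rho_p>0$, put $G_p=[\tau_{p-1},\tau_p]$. Let $G_p^*$ be the concentric closed interval of length $(1+4/\delta)|G_p|$, and define

$$
\mathcal S=\sum_p b_p\mathbf 1_{G_p^*},\qquad b_p=\frac{\mu(G_p^*)}{|G_p^*|}.
$$

The next lemma is an instance of the weak-type bound for sparse operators (see, e.g., [15]). We include a proof.

**Lemma 4.4.** *For every $\lambda>0$, $|\{\mathcal S>\lambda\}|\le C(d+1)/\lambda$.*

*Proof.* If $b_p>\lambda$, then $G_p^*\subseteq\{\mathcal M\mu>\lambda\}$. It thus suffices to treat the sum $\mathcal S_0$ of the remaining terms. For these, $b_p\le F:=\min(\lambda,\mathcal M\mu)$ on $G_p$. The $G_p$ have disjoint interiors, so for $\varphi\ge0$,

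$$
\int\mathcal S_0\varphi\le C\sum_{b_p\le\lambda}b_p\int_{G_p}\mathcal M\varphi\le C\int F\,\mathcal M\varphi\le C\|F\|_2\|\varphi\|_2 .
$$

Also $\|F\|_2^2=\int_0^\lambda2r\,|\{\mathcal M\mu>r\}|\,dr\le4\lambda(d+1)$. Hence $\|\mathcal S_0\|_2^2\le C\lambda(d+1)$, and Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 4.1.* For a pair $u\le v$, write $y=|X_u|^2$ and $V=\tau_v-\tau_u$. Almost surely $y>0$. We distinguish three types of pairs:

- (I) $V\le y$;
- (II) $V>y$, and $\rho_p^2>\delta V$ for some $u<p\le v$;
- (III) $V>y$, and $\rho_p^2\le\delta V$ for all $u<p\le v$.

*Types I and II.* Fix $u$, and let $z\in[\tau_u-y,\tau_u]$. The terms of type I add up to at most

$$
\mu([\tau_u,\tau_u+y])/y\le2\mathcal M\mu(z).
$$

A term of type II is at most $1/|G_p|$. Moreover, both $z$ and $\tau_v$ lie within distance $2V<2|G_p|/\delta$ of $G_p$, and so belong to $G_p^*$. These terms therefore add up to at most $(1+4/\delta)\mathcal S(z)$.

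Consider the deterministic set

$$
\Omega=\{2\mathcal M\mu+(1+4/\delta)\mathcal S>\lambda/2\}.
$$

By Lemma 4.4, $|\Omega|\le C(d+1)/\lambda$. If types I and II contribute more than $\lambda/2$ at some $u$, then $[\tau_u-y,\tau_u]\subseteq\Omega$. Hence $\tau_u$ lies in a component $I$ of $\Omega$ with $0<|X_u|^2\le|I|$. For each component of positive length, Lemma 4.2 bounds the probability that such a $u$ exists by $9\pi h|I|$. Summing over these components gives $Ch(d+1)/\lambda$.

*Type III.* For $u<v$, let $q_{u,v}$ be the density of $X_v-X_u$ if this vector has a bounded continuous density. In all other cases, including $u\ge v$, put $q_{u,v}=0$. If $u\ge1$ and $q_{u,v}\ne0$, then

$$
q_{u-1,v}(x)=\mathbb E\,q_{u,v}(x+\rho_u\theta_u).
$$

Consequently $W_u=\sum_vq_{u,v}(X_u)$ is a nonnegative supermartingale, and $\mathbb EW_0\le h(d+1)$. By Lemma 4.3, a term of type III is at most $1/V\le10\,q_{u,v}(X_u)$. The probability that these terms exceed $\lambda/2$ at some $u$ is therefore at most

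$$
\mathbb P\big(\max_uW_u>\lambda/20\big)\le20h(d+1)/\lambda.
$$

Adding the two estimates proves the theorem. ∎

**4.2. The lost energy.** Let $m=2$, and fix $Q$ with $w_Q\ne0$. List its ancestors as $Q=Q_0\subset Q_1\subset\dots\subset Q_d$, where $Q_d$ is the root. Put

$$
X_u=Y(Q_u),\qquad s_u=2e(Q_u),\qquad V(u,v)=\sum_{u<p\le v}|X_p-X_{p-1}|^2,
$$

and $K(u,v)=1/(|X_u|^2+V(u,v))$. Then

$$
\kappa(Q_u)=\sum_{v\ge u}K(u,v).
$$

By (2.2), $X_a$ has density at most $1/(\pi s_a)$. Conditionally on the lengths of the later steps, $(X_u)_{u\ge a}$ is a walk as in section 4.1 with $h=1/(\pi s_a)$.

Call a pair $u\le v$ *near* if $s_u>s_v/2$ and *far* otherwise.

**Lemma 4.5.** *For every $\lambda>0$,*

$$
\mathbb P\Big(\max_u\sum_{v:\,(u,v)\text{ near}}K(u,v)>\lambda\Big)\le\frac C\lambda\sum_{v=0}^d\frac1{s_v}.
$$

*Proof.* For $b\in\mathbb Z$, the set $I_b=\{v:2^b\le s_v<2^{b+2}\}$ consists of consecutive indices. It contains both members of every near pair with $2^b\le s_u<2^{b+1}$. Applying Theorem 4.1 conditionally on each nonempty $I_b$ bounds the probability by $(C/\lambda)\sum_b2^{-b}\#I_b$. Each $v$ belongs to two of these sets, and for both $2^{-b}<4/s_v$. ∎

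Suppose that $v$ is the second member of a far pair. Let $l$ be the largest index with $s_l\le s_v/2$, and put

$$
K_v^*=\max_{u\le l}K(u,v),\qquad \beta(Q_v,Q)=\frac{s_l+(s_v-s_{l+1})}{s_v}\in(0,1].
$$

Thus $\beta$ is small when one step carries nearly all of the energy of $Q_v$. For all other $v$, put $K_v^*=0$ and $\beta(Q_v,Q)=1$.

**Lemma 4.6.** *With $\beta=\beta(Q_v,Q)$, we have $\mathbb EK_v^*\le C(1+\log(1/\beta))/s_v$.*

*Proof.* We may assume that $l$ exists. Then $1/K_v^*=U_1+U_2+U_3$, where

$$
U_1=\min_{u\le l}\big(|X_u|^2+V(u,l)\big),\qquad U_2=V(l,l+1),\qquad U_3=V(l+1,v)
$$

are independent. Put $a_1=s_l$, $a_2=s_{l+1}-s_l$, and $a_3=s_v-s_{l+1}$. We claim that

$$
\mathbb P(U_i\le x)\le Cx/a_i,\qquad x>0. \tag{4.1}
$$

The variable $V(a,b)$ is a sum of independent exponential variables with means $s_p-s_{p-1}$. Hence

$$
\mathbb P(V(a,b)\le x)\le3\,\mathbb E\exp\Big(-\frac{V(a,b)}x\Big)=3\prod_{a<p\le b}\Big(1+\frac{s_p-s_{p-1}}x\Big)^{-1}\le\frac{3x}{s_b-s_a}. \tag{4.2}
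$$

This proves (4.1) for $i=2,3$.

For $i=1$, let $j$ be the smallest index with $s_j\ge s_l/2$. If $|X_u|^2+V(u,l)\le x$ for some $u<j$, then $V(j-1,l)\le x$. By (4.2), this has probability at most $6x/s_l$. For $u\ge j$, condition on the step lengths after $j$. The indices $u\in[j,l]$ with $V(u,l)\le x$ then form a fixed range. By Lemma 4.2 with $h=2/(\pi s_l)$, the probability that $|X_u|^2\le x$ for one of them is at most $18x/s_l$. This proves (4.1).

The $a_i$ add up to $s_v$, so the largest is at least $s_v/3$. The second largest is at least $\beta s_v/4$. Indeed, if $a_2$ is the largest, this follows from $a_1+a_3=\beta s_v$. Otherwise the largest is at most $s_v/2$, and the second largest is at least $s_v/4$. Independence now gives

$$
\mathbb P(U_1+U_2+U_3\le x)\le C\min\Big(1,\ \frac x{s_v},\ \frac{x^2}{\beta s_v^2}\Big).
$$

The integral of the left side against $x^{-2}dx$ over $(0,\infty)$ is $\mathbb EK_v^*$. Splitting it at $\beta s_v$ and $s_v$ gives the result. ∎

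The logarithm can be large on individual branches, but it is bounded on average.

**Lemma 4.7.** *For every $P\in\mathcal Q$,*

$$
\sum_{Q\subseteq P,\ w_Q\ne0}|w_Q|^2\log\frac1{\beta(P,Q)}\le5e(P).
$$

*Proof.* We may assume $e(P)>0$. We show that

$$
\sum_{Q:\ \beta(P,Q)\le\eta}|w_Q|^2\le5\eta\,e(P),\qquad0<\eta<1. \tag{4.3}
$$

Integration against $d\eta/\eta$ then gives the lemma.

Only $\eta<1/2$ needs proof. The squares in $P$ with energy at least $(1-\eta)e(P)$ are then nested. Let $P_*$ be the smallest. If $\beta(P,Q)\le\eta$, then $Q$ lies in a square $R=Q_l\subsetneq P$ with $e(R)\le\eta e(P)$ and $e(R')\ge(1-\eta)e(P)$. Such an $R$ is either a child of $P_*$ or disjoint from $P_*$. Squares of the first kind contribute at most $4\eta e(P)$ to (4.3). Those of the second kind contribute at most $e(P)-e(P_*)\le\eta e(P)$. ∎

*Proof of Theorem 3.1(c).* Let $w_Q\neq0$. If $Q\notin T_t$, then $\kappa(Q_u)>1/t$ for some $u$. Either the near terms at $u$ add up to more than $1/(2t)$, or $\sum_vK_v^*>1/(2t)$. Lemmas 4.5 and 4.6 and Markov's inequality give

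$$
\mathbb P(Q\notin T_t)\le Ct\sum_{P\supseteq Q}\frac{1+\log(1/\beta(P,Q))}{e(P)}.
$$

Multiply by $|w_Q|^2$ and sum over $Q\in T$. Only squares $P\in T$ occur. By Lemma 4.7, each contributes at most $6Ct$. ∎

*Remark.* Apart from the first expression in (2.1), the analysis uses only the quadtree indexing of the coefficients. For another wavelet basis indexed by $\mathcal Q$, one can probe $Q$ with the masks $\sum_{P\subseteq Q}\gamma_{i,P}\cdot\tilde\psi_P$, where $\tilde\psi_P$ is the triple of analysis wavelets. With these masks in place of the windows, Theorems 3.1 and 3.2 hold for the error in the coefficients. This equals the image error for orthonormal wavelets. For the periodized (9,7) basis, the two agree up to the Riesz bounds.

## 5. Lower bounds for smaller dictionaries.

The following bounds hold for every sampling rule and every decoder.

**Theorem 5.1.** *Let $A\ge1$.*

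- (a) *Let $N\ge m+2$ and $k\ge J+2m+2$. Every $(k,A)$-accurate scheme with $m\ge0$ deterministic patterns has budget at least $N/(8(m+2))$.*
- (b) *Let $k\ge64$ and $N\ge4k^2$. Every $(k,A)$-accurate one-pattern scheme has budget at least $ck^2/(A\log^2k)$, where $c>0$ is absolute.*

Every element of the dictionary is attached to a dyadic square. We call a sample *local to $R$* if that square is contained in $R$.

*Proof of Theorem 5.1(a).* Let $B$ be the least power of $4$ with $B\ge m+2$. Each dyadic square $R$ with $B$ pixels supports a nonzero image $\phi_R$ that has mean zero and is orthogonal to all $m$ patterns. Its Haar coefficients lie in a tree with at most $J-1+(B-1)/3\le k$ nodes. Thus accuracy requires exact recovery of $\pm\phi_R$. Every sample of $\phi_R$ that is not local to $R$ vanishes.

Choose $R$ and the sign uniformly. On the zero image, a scheme with budget $n$ takes samples local to at most $n$ of the $N/B$ squares. With probability at least $1-nB/N$ it therefore takes no sample local to $R$, and it then fails for at least one sign. Hence $(1-nB/N)/2\le1/4$, which gives $n\ge N/(2B)\ge N/(8(m+2))$. ∎

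For (b) we plant many spikes in weak noise. Whatever the pattern, one spike is likely to be almost orthogonal to it. The relative entropy estimate below is a standard device in adaptive sensing (see, e.g., [1]).

*Proof of Theorem 5.1(b).* Put $D=\lceil\log_2k\rceil$, $M=4^D$, and $r=\lfloor k/(D+1)\rfloor$. Then $D<J$, $M\ge k^2$, and $r\ge6$. It suffices to show that no scheme with budget

$$
n\le\frac{r^2}{22500A} \tag{5.1}
$$

is $(k,A)$-accurate.

*The random image.* Let $f$ have mean zero and nonzero coefficients only on the $M$ squares of level $D$, where

$$
w_R=z_R+\sum_{i\le r:\ R_i=R}a_i .
$$

Here $z_R\sim\mathcal N(0,\nu I_3)$ with $\nu=1/(100AM)$. The $R_i$ are uniform among these squares, and the $a_i$ are uniform on the unit sphere of $\mathbb R^3$. All these variables are independent.

The $R_i$ and their ancestors form a tree with at most $k$ nodes. Hence $\sigma_k(f)\le\sum_R|z_R|^2$, and Markov's inequality gives

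$$
\mathbb P\big(A\sigma_k(f)\ge3/4\big)\le0.04. \tag{5.2}
$$

Fix the pattern and the internal randomness of the scheme. For each $R$ of level $D$, choose a unit vector $u_R$ such that the coefficient triple of the pattern at $R$ is a multiple of $u_R$. A sample local to $R$ is a linear function of $w_R$. A sample local to none of these squares is a linear function of the numbers $w_R\cdot u_R$ alone.

*A faint spike.* The numbers $\alpha_i=a_i\cdot u_{R_i}$ are independent, uniform on $[-1,1]$, and independent of the locations. With probability at least $1-(1-3/r)^r>0.95$, one of them satisfies $|\alpha_i|\le3/r$. Condition on values of the $\alpha_j$ for which this happens, take the first such $i$, and condition on all other spikes.

Write $R_*=R_i$ and $a_i=\alpha u_{R_*}+b$, with $\alpha=\alpha_i$. The location $R_*$ is still uniform. Given $R_*$, the vector $b$ is symmetrically distributed and orthogonal to $u_{R_*}$, and $|b|^2\ge3/4$.

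Let $F$ be the event that no sample local to $R_*$ is taken. The readings before the first such sample do not depend on $b$. Thus $F$, and the output on $F$, are unchanged if $b$ is replaced by $0$ or by $-b$.

*The spike is not found.* We estimate $\mathbb P(F)$ with $b=0$, comparing with the null experiment in which $\alpha$ is also replaced by $0$. Condition on the components of all $z_R$ orthogonal to $u_R$. Every sample is now an affine function of a Gaussian vector $x\in\mathbb R^M$ with covariance $\nu I$. In the null experiment $x$ is centered. In the other, its mean is $\alpha$ in coordinate $R_*$ and zero elsewhere.

By Gram–Schmidt orthogonalization, the readings are equivalent to at most $n$ numbers $\langle x,v_j\rangle$. The $v_j$ are orthonormal, and each is determined by the preceding readings. By the chain rule, the relative entropy of the null law of the readings with respect to the other law is

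$$
\frac{\alpha^2}{2\nu}\,\mathbb E_0\sum_jv_j(R_*)^2 ,
$$

where $\mathbb E_0$ denotes expectation in the null experiment. The null law does not depend on $R_*$, so the average of this quantity over $R_*$ is at most

$$
\frac{\alpha^2n}{2\nu M}\le\frac{450An}{r^2}\le0.02 .
$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $0.1$. In the null experiment, $F$ fails with probability at most $n/M<0.01$. Hence $\mathbb P(F)\ge0.89$.

On $F$, the images with $b$ and $-b$ give the same output and are at distance at least $\sqrt3$. For one of them the squared error is at least $3/4$. Removing the conditioning gives

$$
\mathbb P\big(\|f-\hat f\|_2^2\ge3/4\big)\ge0.95\cdot0.89/2>0.42 .
$$

By (5.2), the scheme fails with probability greater than $0.38$. This holds for every pattern and every value of the internal randomness. Averaging over them yields a fixed image on which the failure probability exceeds $1/4$. ∎

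## 6. Conclusions.

Two random patterns, windowed on dyadic squares, let direct sampling compete with the best $k$-node Haar tree of any given image using $O(k)$ samples. One pattern cannot do so, and neither can any fixed number of deterministic patterns. With a third pattern, the number of operations is also $O(k)$.

The results assume exact samples and real-valued masks. We have not analyzed detector noise or quantization of the patterns, and we report no experiments. For one pattern, a factor $\log^2k$ remains between the upper and lower bounds.
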